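\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Pot}{\mathrm{Pot}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Bal}{\mathrm{Bal}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\len}{\mathtt{len}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sg}{\mathsf{b}}

\title{The Interaction of Block Strategies in Strongly-Connected\\ Mean-Payoff Bidding Games: Periodicity and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
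Two agents play a mean-payoff bidding game, and each follows a \emph{block strategy}, a construction designed to be near-optimal against an adversary. Almagor, Avni and Ewaied showed that on recurrent graphs, when the strategies share their parameters, the generated path is ultimately periodic. They left general graphs and the exact complexity open. We treat all strongly-connected graphs and all parameters.
A block strategy scales its bids by powers of a base $z_i>1$. If $\rho=\ln z_1/\ln z_2$ is rational, we show that the path is always ultimately periodic. If $\rho$ is irrational, we determine exactly when periodicity fails, and show that the path is then eventually a coding of a minimal interval exchange. This happens already on three vertices, with transcendental payoffs.
For rational inputs in binary with $\rho$ rational, comparing a payoff with a threshold is PSPACE-complete. It is hard on one fixed recurrent graph, for $\eps$-optimal strategies whose common base and block size are part of the input. For rational inputs with $\rho$ irrational, periodicity is decidable.
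\end{abstract}

In a \emph{bidding game}~\cite{LLPSU99,AHC19}, two players move a token along a graph, and every move is auctioned. The higher bidder makes the move and pays the bid to the other player. Under \emph{mean-payoff} objectives, each player collects rewards at the vertices and cares about their long-run average. A designer who knows nothing about the competitor can equip an agent with a strategy that is near-optimal in the worst case. Almagor, Avni and Ewaied~\cite{AAE26} asked what the agents actually earn when both designers do so.

Their main theorem concerns the \emph{block strategies} of~\cite{AHC19}. Such a strategy divides the accumulated reward into blocks of size $N$, and scales its bids by $z^{-\beta}$ in block number $\beta$. The theorem~\cite[Sec.~2.2]{AAE26} assumes that the graph is \emph{recurrent}, that is, a tree whose leaves lead back to the root, and that both players use the same $N$ and $z$. It shows that the generated path is ultimately periodic, and it computes the payoffs in time that can be exponential in the length of the input. Independent designers have no reason to agree on $z$, and the following example shows that this matters.

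\begin{example}\label{ex:intro}
Two advertisers bid repeatedly for one slot. The graph has a root and two leaves $\ell_1,\ell_2$. Player~$i$ earns $1$ at $\ell_i$ and $0$ elsewhere. The worst-case value is $1/4$ per turn, and each player uses a block strategy that guarantees $1/5$. Both take $N=1$, but Player~1 takes $z_1=1.01$ and Player~2 takes $z_2=1.02$. We show in Ex.~\ref{ex:again} that Player~1 earns
\[
\frac15+\frac1{10}\cdot\frac{\ln 1.02}{\ln 1.01+\ln 1.02}\approx 0.2666 .
\]
This number is transcendental, so the path is not ultimately periodic. In particular, the extension to different bases that is sketched in a remark of~\cite[Sec.~2.2]{AAE26} needs an additional hypothesis.
\end{example}

\noindent{\bf Our results.}
We allow any strongly-connected graph, and let each player choose a block size $N_i$ and a base $z_i$. Call the bases \emph{commensurable} if $\ln z_1/\ln z_2\in\Q$. Equal bases are commensurable.

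{\bf Structure.} With commensurable bases, the generated path is always ultimately periodic. With incommensurable bases, periodicity fails exactly when the energies are unbounded while the two bidding scales stay within a constant factor of each other. The path is then eventually a coding of a minimal interval exchange (Thm.~\ref{thm:main}). For fixed bid strengths and almost every pair of bases, the average rewards converge (Thm.~\ref{thm:conv}).

{\bf Complexity.} Suppose that all data are rational and written in binary. With commensurable bases, the payoffs are computable in polynomial space, and also in pseudo-polynomial time. With incommensurable bases, it is decidable whether the path is ultimately periodic (Thm.~\ref{thm:alg}). Comparing a payoff with a threshold is PSPACE-complete for commensurable bases. Hardness holds within the setting of~\cite{AAE26}, on one fixed recurrent graph, for $\eps$-optimal strategies whose parameters are part of the input (Thm.~\ref{thm:hard}).

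For block strategies, these results answer the two questions in the discussion of~\cite{AAE26} on general graphs and on tight complexity. We do not treat the budget strategies of~\cite{AJZ21}, which are the other subject of~\cite{AAE26}.

\smallskip
\noindent{\bf Related work.}
We take from~\cite{AAE26} the idea of following the difference between the players' block numbers and comparing it with a balance at each vertex. With incommensurable bases this leads to an interval translation map. Boshernitzan and Kornfeld~\cite{BK95} proved that such maps of rank at most two reduce to interval exchanges. Our translations have rank two, but the breakpoints are arbitrary and orbits may leave the domain, so we give a direct proof. It is in the spirit of arguments about automata that read uniformly recurrent words~\cite{MSU03}. For convergence we use Boshernitzan's criterion~\cite{Bos92}. Damanik and Lenz~\cite{DL} verified it for almost all codings of rotations, and our verification is of the same kind. Berth\'e et al.~\cite{BGKPV26} use it in their study of frequencies in the output of finite transducers. Finally, Eppstein~\cite{Epp} proved that iterating piecewise-linear integer maps is as hard as polynomial space. The difficulty in our reduction is that a recurrent game has no control state other than the block difference, and that its moves must come from near-optimal strategies.

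\section{Preliminaries}

A \emph{mean-payoff bidding game} $\G=\langle V,E,w_1,w_2\rangle$ consists of a finite strongly-connected graph and weights $w_1,w_2:V\to\Q$. The players' budgets sum to $1$. In each turn both submit a bid within their budget. The higher bidder pays the other player and moves the token along an edge, and Player~1 wins ties. The \emph{payoff} of Player~$i$ on the path $v_0,v_1,\ldots$ is
\[
\MP_i=\liminf_{n\to\infty}\frac1n\sum_{j<n}w_i(v_j).
\]
A path is \emph{ultimately periodic} if it has the form $\tau_1\tau_2^\omega$. Its payoffs are then rational. A graph is \emph{recurrent} if it is a tree with an additional edge from each leaf to the root. In this case plays start at the root, and a path from the root to a leaf is called a \emph{vine}.

\paragraph*{Potentials and strengths.}
For a weight function $w$, there are a number $\val$ and a \emph{potential} $\Pot:V\to\Q$ such that, for all $v\in V$,
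\begin{equation}\label{eq:pot}
\Pot(v)=\tfrac12\big(\Pot(v^+)+\Pot(v^-)\big)+w(v)-\val .
\end{equation}
Here $v^+$ and $v^-$ are successors of $v$ of largest and smallest potential. In every solution, $\val$ is the value of the zero-sum bidding game with weights $w$, for all positive initial budgets; see~\cite{AHC19} and~\cite[App.~A]{AAE26}. A strategy is \emph{$\eps$-optimal} if it secures a payoff of at least $\val-\eps$ against every opponent. The \emph{canonical choice} at $v$ is $v^+$, and the \emph{canonical strength} of $v$ is $\frac12(\Pot(v^+)-\Pot(v^-))$.

\section{Analyzing the Generated Play on General Graphs}

We first define block strategies on general graphs. We then determine when two of them generate an ultimately periodic path, and describe the path when they do not.

\subsection{Block strategies}

\begin{definition}{\bf (Block strategy).}
A block strategy for Player~$i$ has a target $c_i\in\Q$, an initial energy $e_i(0)\in\Z$, an integer block size $N_i\ge1$, and a real base $z_i>1$. For every vertex $v$ it has a successor $u_i(v)$ and a real strength $\St_i(v)\ge0$. The \emph{energy} at turn $n$ is
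\[
e_i(n)=e_i(0)+\sum_{j<n}\big(w_i(v_j)-c_i\big)=N_i\beta_i(n)+r_i(n),
\]
with \emph{block} $\beta_i(n)\in\Z$ and \emph{residue} $r_i(n)\in[0,N_i)$. We call $w_i-c_i$ the \emph{shifted weights}.

The strategy also has a \emph{switching rule}. This consists of a finite memory, whose state $\mu_i(n+1)$ is a function of $\mu_i(n),r_i(n),v_n,v_{n+1}$, and an integer-valued \emph{lag} function $\lambda_i$. At turn $n$ the player bids
\[
\St_i(v_n)\cdot z_i^{-k_i(n)},\qquad\text{where } k_i(n)=\beta_i(n)-\lambda_i\big(v_n,r_i(n),\mu_i(n)\big),
\]
and moves to $u_i(v_n)$ upon winning.
\end{definition}

The definition covers both constructions of~\cite{AHC19}. On a recurrent graph, the \emph{root rule} takes $k_i(n)$ to be the block at the last visit to the root. This is the strategy analyzed in~\cite{AAE26}. Its lag is determined by the vertex and the residue, so it needs no memory. On general graphs, \cite{AHC19} uses every second block as a buffer in which the previous exponent is kept. If $N_i$ is twice their block size, the lag is determined by the residue and one bit of memory.

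The next lemma shows that on every strongly-connected graph, every block size and switching rule give an $\eps$-optimal strategy, once $z$ is close to $1$ and $e(0)$ is large. We use it to certify the strategies in our examples. Its proof is a version of the energy--budget invariant of~\cite{AHC19,AJZ21} and appears in App.~\ref{app:opt}. We drop the index $i$.

\begin{lemma}\label{lem:opt}
Consider a block strategy with canonical choices and strengths, and target $c=\val-\eps$, where $\eps>0$. Let $\bar s>0$ bound the strengths, and let $E(n)=e(n)+\Pot(v_n)$. Suppose that $|k(n)-E(n)/N|\le C$ along every path, that
\[
z^{\,C+(\bar s+\eps)/N}\le 1+\eps/\bar s,
\]
and that the initial budget is at least $\frac{N}{\ln z}z^{-E(0)/N}$. Then the strategy never bids above its budget, and it is $\eps$-optimal.
\end{lemma}

\paragraph*{The generated play.}
From now on, fix a game, an initial vertex, and two block strategies whose bids against each other stay within their budgets. We do not require them to be canonical. Write $L_i=\ln z_i$, $\rho=L_1/L_2$, and $\Lambda=\Z L_1+\Z L_2$. The \emph{gap} at turn $n$ is
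\[
y(n)=L_2\beta_2(n)-L_1\beta_1(n)\in\Lambda .
\]
For equal bases, it is a multiple of the energy-block difference of~\cite{AAE26}.

\subsection{The generated path is ultimately periodic or codes an interval exchange}

\paragraph*{Proof overview.}
The play is driven by finitely many local states and the gap (Lem.~\ref{lem:map}). A gap that becomes large never returns, and the path is then ultimately periodic (Lem.~\ref{lem:escape}). If $\rho$ is rational, a bounded gap takes finitely many values, and we are done. If $\rho$ is irrational, the pair $(\beta_1,\beta_2)$ can walk forever along a strip of irrational slope in $\Z^2$. We show that all long pieces of this strip can be crossed by the same number of disjoint paths. Hence a path that advances far enough merges with paths that come from arbitrarily far away (Lem.~\ref{lem:merge}). The points on such paths form a finite union of intervals, on which the dynamics is bijective (Lem.~\ref{lem:iet}).

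\subsubsection{The gap determines the next vertex}

Let $q$ be the reciprocal of the least common denominator of the shifted weights. All residues lie in $q\Z$. Hence the \emph{local state}
\[
s(n)=\langle v_n,r_1(n),r_2(n),\mu_1(n),\mu_2(n)\rangle
\]
ranges over a finite set $S$. Its size is $|V|N_1N_2/q^2$ times the sizes of the two memories.

A vertex $v$ is \emph{contested} if $u_1(v)\ne u_2(v)$ and both strengths at $v$ are positive. Its \emph{balance} is $\Bal(v)=\ln(\St_2(v)/\St_1(v))$. Let $\Theta$ be the set of balances of contested vertices, or $\{0\}$ if there are none. For a local state $s$ with vertex $v$, residues $r_i$ and lags $\lambda_i$, define
\[
d_i(s)=\Big\lfloor \frac{r_i+w_i(v)-c_i}{N_i}\Big\rfloor,
\qquad t(s)=\Bal(v)+L_2\lambda_2-L_1\lambda_1 .
\]
The \emph{threshold} $t(s)$ is defined only when $v$ is contested.

\begin{lemma}\label{lem:map}
We have $(s(n+1),y(n+1))=T(s(n),y(n))$ for a map $T$ on $S\times\R$ of the form
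\[
T(s,y)=\big(s',\;y+L_2d_2(s)-L_1d_1(s)\big).
\]
If the vertex of $s$ is not contested, then $s'$ depends only on $s$. Otherwise, it depends only on $s$ and on whether $y\ge t(s)$.
\end{lemma}
\begin{proof}
The block $\beta_i$ increases by $d_i(s)$, and the next local state is determined by $s$ and the next vertex. At a vertex that is not contested, either the choices agree or one bid is zero, so the next vertex is fixed. At a contested vertex, Player~1 wins iff
$\ln\St_1(v)-L_1(\beta_1-\lambda_1)\ge\ln\St_2(v)-L_2(\beta_2-\lambda_2)$, that is, iff $y\ge t(s)$.
\end{proof}

Let $d\ge1$ be the least positive integer that bounds all $|d_i(s)|$. A step changes the gap by at most $D=d(L_1+L_2)$. Choose $a',b'\in\Theta+\Lambda$ such that $y(0)$ and all thresholds lie strictly between $a'$ and $b'$, and put
\[
a=a'-(|S|+2)D,\qquad b=b'+(|S|+2)D,\qquad X=S\times[a,b).
\]

\begin{lemma}\label{lem:escape}
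If $y(n)\notin[a,b)$, then the gap tends to $+\infty$ or to $-\infty$, and from turn $n$ on the local states repeat a cycle of distinct states.
\end{lemma}
\begin{proof}
Suppose that $y(n)\ge b$; the other case is symmetric. Let $m$ be least such that the gap exceeds $b'$ in all turns $m,\ldots,n$. Then $m\ge1$ and $y(m)\le b'+D$. Thus $y(n)-y(m)\ge(|S|+1)D$, and $n-m>|S|$.

While the gap exceeds $b'$, the local state evolves by a single map $S\to S$. The orbit of $s(m)$ under this map is a prefix followed by a cycle, with at most $|S|$ states in total. The change of the gap around the cycle is positive, since otherwise $y(n)-y(m)\le|S|D$. Let $p$ be the length of the cycle. Turns $n-p,\ldots,n$ already lie on it. By induction, $s(j+p)=s(j)$ and $y(j+p)>y(j)>b'$ for all $j\ge n-p$.
\end{proof}

We say that the play \emph{escapes} if it leaves $X$, and that it \emph{cycles} if a pair $(s(n),y(n))$ repeats. In both cases the path is ultimately periodic. A play that does neither is said to \emph{drift}.

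\subsubsection{Long paths merge}

In this subsection $\rho$ is irrational. For $\varphi\in\R$, we define a directed graph $H_\varphi$, called a \emph{strip}. Its nodes are the triples $(s,\beta_1,\beta_2)\in S\times\Z^2$ whose \emph{label} $(s,\varphi+L_2\beta_2-L_1\beta_1)$ lies in $X$. If $T$ maps this label to a point $(s',y')\in X$, the node has an edge to $(s',\beta_1+d_1(s),\beta_2+d_2(s))$. Otherwise it has no outgoing edge.

We call $\beta_1$ the \emph{column} of the node, and picture columns as increasing to the right. A column has at most $K=|S|\lceil(b-a)/L_2\rceil$ nodes, and an edge moves at most $d$ columns. A drifting play traces an infinite path in $H_0$ without repeated nodes.

\begin{lemma}\label{lem:merge}
There is an integer $\Gamma\ge1$ with the following property. If a path in a strip ends at least $\Gamma$ columns to the right of its start, then
\begin{enumerate}
\item it extends to an infinite path whose columns tend to $+\infty$, and
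\item its last node is reachable from columns arbitrarily far to the left.
\end{enumerate}
The same holds with left and right interchanged.
\end{lemma}
\begin{proof}
A \emph{window} is the subgraph of a strip induced by finitely many, and at least $2d$, consecutive columns. A \emph{crossing} of a window is a path inside it from one of its first $d$ columns to one of its last $d$ columns. Consider any path that starts in or to the left of the first $d$ columns, and ends in or to the right of the last $d$ columns. Since edges move at most $d$ columns, it has a crossing as a subpath.

Let $\kappa(I)$ be the largest number of pairwise node-disjoint crossings of the window $I$. By the previous remark, $I\subseteq I'$ implies $\kappa(I')\le\kappa(I)$. Let $\kappa_0$ be the minimum of $\kappa$ over all windows of all strips, and let it be attained by a window $I_0$ with $m$ columns.

We claim that every sufficiently long window contains a translate of $I_0$. For all $k,h\in\Z$, the columns $k,\ldots,k+m-1$ of $H_\varphi$ are a translate of the columns $0,\ldots,m-1$ of $H_\psi$, where $\psi=\varphi-L_1k+L_2h$. For $\psi$ in a bounded range, the latter window is determined by finitely many comparisons $\psi\ge x$, with $x\in\Theta+\Lambda$. It is therefore a translate of $I_0$ for all $\psi$ in some interval $[\psi_0,\psi_1)$. The rotation by $L_1$ of the circle $\R/L_2\Z$ is irrational, so all of its orbits visit this interval with uniformly bounded gaps. This proves the claim. Hence there is $\Gamma\ge2d$ such that $\kappa(I)=\kappa_0$ for every window $I$ with at least $\Gamma$ columns.

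Let $P$ be a path from column $k$ to a column at least $k+\Gamma$. It contains a crossing $P'$ of the window $I=[k,k+\Gamma]$. For every $n$, the window $I_n=[k-n,k+\Gamma+n]$ has $\kappa_0$ disjoint crossings, and they contain $\kappa_0$ disjoint crossings of $I$. Since $\kappa(I)=\kappa_0$, the path $P'$ meets one of them. As $P'$ is finite, some node $x$ of $P'$ lies on a crossing of $I_n$ for infinitely many $n$.

Thus $x$ is reachable from arbitrarily far to the left, which gives the second item. Also, the unique maximal path from $x$ reaches arbitrarily far to the right. It is therefore infinite and repeats no node, so it visits each column finitely often. Its steps are bounded, so its columns tend to $+\infty$. It passes through the last node of $P$, which gives the first item.

The other direction is symmetric, and we take the larger of the two constants.
\end{proof}

A node has at most one infinite continuation. Hence the lemma has the following consequence: a path whose continuation tends to $+\infty$ has no subpath that moves $\Gamma$ or more columns to the left.

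Call a subset of $X$ \emph{elementary} if it is a finite union of sets $\{s\}\times[x,x')$ with $x,x'\in\Theta+\Lambda$. Let $A$ be the set of points $(s,y)\in X$ such that the node $(s,0,0)$ of $H_y$ is reachable from a column at most $-\Gamma$.

\begin{lemma}\label{lem:iet}
The set $A$ is elementary, and $T$ maps it bijectively onto itself without periodic points. The sum of $d_1$ along $n$ steps from any point of $A$ is at least $n/K-2\Gamma$. Every drifting play enters $A$.
\end{lemma}
\begin{proof}
Take a path that witnesses $(s,y)\in A$, and shorten it so that it starts at its last visit to a column at most $-\Gamma$. It then stays to the right of column $-\Gamma-d$. It never reaches column $\Gamma$, because it ends in column $0$ and its continuation tends to $+\infty$. So membership in $A$ is determined by the window $[-\Gamma-d,\Gamma]$ of $H_y$, and hence by finitely many comparisons $y\ge x$ with $x\in\Theta+\Lambda$. Thus $A$ is elementary.

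By Lem.~\ref{lem:merge}, a node has its label in $A$ iff it is reachable from arbitrarily far to the left. Such a node has a successor, which has the same property. One of its finitely many predecessors has the property too. Hence $T(A)=A$. Partition $A$ into finitely many half-open intervals on which $T$ is a translation. Their images cover $A$ and have the same total length as $A$. Two such images that intersect do so in positive length, so they are disjoint, and $T$ is bijective on $A$.

Consider the path from $(s,0,0)$ in $H_y$, where $(s,y)\in A$. It repeats no node and never retreats $\Gamma$ columns. If it is in column $k$ after $n$ steps, its first $n+1$ nodes lie strictly between columns $-\Gamma$ and $k+\Gamma$. Thus $n+1\le K(k+2\Gamma)$, which is the required bound. Since $\rho$ is irrational, distinct nodes of a strip have distinct labels, so $A$ has no periodic point.

Finally, a drifting play repeats no node of $H_0$, so $\beta_1(n)$ tends to $+\infty$ or to $-\infty$. In the first case it enters $A$. In the second case $\beta_2(n)\to-\infty$ as well. Bids are at most $1$, so contested vertices are visited only finitely often, and $s(n)$ is ultimately periodic. The gap is bounded, so its change over a period is zero. The play then cycles, which is a contradiction.
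\end{proof}

\subsubsection{The dichotomy}

An \emph{interval exchange} is a bijection of a finite disjoint union of intervals $[x,x')$ that is a translation on each of finitely many pieces of the same form. It is \emph{minimal} if every forward orbit is dense. We use the classical decomposition theorem~\cite[Sec.~14.5]{KH95}. It states that the domain of an interval exchange without periodic points splits into finitely many invariant sets, each a finite union of such intervals, on each of which the exchange is minimal. Moreover, an orbit of a minimal exchange visits every subinterval with bounded gaps.

The minimal components of $T$ on $A$ are elementary. Indeed, suppose that a boundary point of a component lies outside $S\times(\Theta+\Lambda)$. Then it is interior to $A$, and every iterate of $T$ is a translation near it. All its images are boundary points of the same component, so it is periodic, which is impossible.

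\begin{theorem}\label{thm:main}
Consider two block strategies in a strongly-connected game.
\begin{enumerate}
\item If the bases are commensurable, or the gap is unbounded, or both energies are bounded, then the generated path is ultimately periodic.
\item In every other case the path is not ultimately periodic. From some turn on, $(s(n),y(n))$ lies in an elementary set $A^*$ on which $T$ is a minimal interval exchange. Moreover, $\MP_i>c_i$ for $i=1,2$.
\end{enumerate}
Whenever the gap is bounded,
\begin{equation}\label{eq:fair}
\frac{\ln z_1}{N_1}\,(\MP_1-c_1)=\frac{\ln z_2}{N_2}\,(\MP_2-c_2).
\end{equation}
\end{theorem}
\begin{proof}
If the gap is bounded, then so is $L_1e_1(n)/N_1-L_2e_2(n)/N_2$. Dividing by $n$ and taking lower limits gives~\eqref{eq:fair}.

If the gap is unbounded, the play escapes. If it is bounded and $\rho\in\Q$, it takes finitely many values because $\Lambda$ is discrete. It also takes finitely many values if the energies are bounded. In these two cases the play cycles. This proves the first item.

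In the remaining case $\rho$ is irrational, the gap is bounded, and the energies are unbounded. By Lem.~\ref{lem:escape} the play does not escape. It does not cycle, since the gap determines $(\beta_1,\beta_2)$. So it drifts, and by Lem.~\ref{lem:iet} it enters a minimal component $A^*$ of $A$. The same lemma gives $\beta_1(n)\ge n/K-O(1)$, so $\MP_1>c_1$. By~\eqref{eq:fair}, $\MP_2>c_2$ and the ratio $(\MP_1-c_1)/(\MP_2-c_2)$ is irrational. An ultimately periodic path would have rational payoffs.
\end{proof}

Equation~\eqref{eq:fair} extends the fairness corollary of~\cite{AAE26}. When the gap is bounded, the surplus above the targets is shared in proportion to $N_i/\ln z_i$.

\begin{example}\label{ex:again}
We return to Ex.~\ref{ex:intro}. For Player~$i$, equation~\eqref{eq:pot} holds with $\val=1/4$ and potentials $0$ at the root, $3/4$ at $\ell_i$, and $-1/4$ at the other leaf. The strength of the root is $1/2$. Take the root rule, $\eps=1/20$, $e_i(0)=600$, and budgets $1/2$. Lem.~\ref{lem:opt} applies with $C=2$ and $\bar s=1/2$, so both strategies guarantee $c_i=1/5$.

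A vine adds $3/5$ to the winner's energy and $-2/5$ to the loser's. If the gap tended to $+\infty$, Player~1 would eventually win every bidding at the root, which would drive the gap to $-\infty$. The opposite case is symmetric, so the gap is bounded by Lem.~\ref{lem:escape}. Thus $L_1e_1(n)-L_2e_2(n)=O(1)$, while $e_1(n)+e_2(n)=n/10+O(1)$. This gives $\MP_1=\frac15+\frac1{10}\cdot\frac{L_2}{L_1+L_2}$. The numbers $101/100$ and $51/50$ are multiplicatively independent, so $\rho$ and $\MP_1$ are transcendental by the Gelfond--Schneider theorem.
\end{example}

\subsection{The averages converge for almost all bases}

A minimal interval exchange need not have well-defined frequencies. The following \emph{separation condition} ensures that ours does: there are $\delta>0$ and infinitely many $n$ such that, for all $\theta,\theta'\in\Theta$ and $k_1,k_2\in\Z$ with $|k_1|\le n$,
\begin{equation}\label{eq:sep}
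|\theta-\theta'+k_1L_1+k_2L_2|\ \text{ is either $0$ or at least }\delta/n .
\end{equation}

\begin{lemma}\label{lem:sep}
Suppose that the play drifts and the separation condition holds. Then the frequency of each local state along $m$ steps converges as $m\to\infty$, uniformly over starting points in $A^*$, to a limit that does not depend on the starting point.
\end{lemma}
\begin{proof}
We use Boshernitzan's criterion~\cite{Bos92}. Suppose that a minimal subshift has an invariant probability measure, and that for some $\delta'>0$ and infinitely many $m$, every nonempty cylinder of length $m$ has measure at least $\delta'/m$. Then the subshift is uniquely ergodic. In particular, its letter frequencies converge uniformly.

Code each point of $A^*$ by its sequence of local states. The points whose code begins with a given word of length $m$ form an elementary set. Its endpoints have the form $\theta+k_1L_1+k_2L_2$ with $|k_1|\le dm+C_0$, for a constant $C_0$. If the set is nonempty, every orbit in $A^*$ visits it with bounded gaps. Hence the closure of the set of codes is a minimal subshift. Normalized Lebesgue measure on $A^*$ induces an invariant measure on it. For $n$ as in~\eqref{eq:sep} and $m=\lfloor(n/2-C_0)/d\rfloor$, each such nonempty set has length at least $\delta/n$. So the criterion applies.
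\end{proof}

\begin{theorem}\label{thm:conv}
Every vertex has a limiting frequency in the generated path, so that both payoffs are limits, in each of the following cases.
\begin{enumerate}
\item The bases are commensurable.
\item All differences of balances lie in $\Q L_1+\Q L_2$. This holds, for example, if at most one vertex is contested.
\item The number $L_2$ lies outside a set of Lebesgue measure zero that depends only on $\rho$ and $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Thm.~\ref{thm:main} and Lem.~\ref{lem:sep}, it suffices to verify the separation condition in the last two cases, for irrational $\rho$. Let $n_j$ be the denominators of the continued-fraction convergents of $\rho$. Recall that $|k_1\rho+k_2|>1/(2n_j)$ for every nonzero integer pair with $|k_1|<n_j$.

In the second case, choose an integer $h\ge1$ with $h(\theta-\theta')\in\Lambda$ for all $\theta,\theta'\in\Theta$. Multiplying the number in~\eqref{eq:sep} by $h$ gives $|k_1'L_1+k_2'L_2|$ with $|k_1'|\le hn+C_1$, for a constant $C_1$. For $n=\lfloor(n_j-1-C_1)/h\rfloor$, the number is therefore zero or at least $L_2/(2hn_j)$, as required.

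In the third case, fix $\rho$ and $\Theta$, let $u=1/L_2$ range over a bounded interval, and consider $n=n_j-1$. The terms with $\theta=\theta'$ satisfy~\eqref{eq:sep} with $\delta=L_2/4$. Let $U(n,\delta)$ be the set of $u$ for which some number $(\theta-\theta')u+k_1\rho$, with $\theta\ne\theta'$ and $|k_1|\le n$, is within $\delta/n$ of an integer. Each choice of $\theta,\theta',k_1$ contributes measure $O(\delta/n)$. So $U(n,\delta)$ has measure at most $C_2\delta$, where $C_2$ depends on neither $n$ nor $\delta$. If separation fails at $u$, then for every $\delta>0$ we have $u\in U(n_j-1,\delta)$ for all large $j$. By Fatou's lemma, these $u$ lie in a set of measure at most $C_2\delta$. Since $\delta$ is arbitrary, they form a null set.
\end{proof}

\section{The Complexity of Computing the Payoffs}

In this section all numbers, including the bases and strengths, are rational and given in binary. We assume that memory states have polynomial length, and that memory updates and lags are computable in polynomial time. This holds for both rules of~\cite{AHC19}.

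\subsection{Algorithms for general graphs}

\begin{theorem}\label{thm:alg}
Consider two block strategies with rational data in a strongly-connected game.
\begin{enumerate}
\item If the bases are commensurable, the payoffs can be computed in polynomial space. They can also be computed in time polynomial in $|S|$, $d$, and the length of the input.
\item If the bases are incommensurable, it is decidable whether the path is ultimately periodic. If it is, the payoffs can be computed exactly. If it is not and the separation condition holds, they can be computed to any given precision.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho=p_1/p_2$ in lowest terms, and let $L=L_1/p_1=L_2/p_2$. By B\'ezout's identity, $\zeta=e^L$ is rational. Since $z_i=\zeta^{p_i}$, the integer $p_i$ is at most the bit length of $z_i$. So in polynomial time we can test commensurability and find $p_1,p_2,\zeta$.

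The number $\Delta=y/L$ is an integer, and $y\ge t(s)$ is equivalent to
\[
\Delta\ge\tau(s):=\lceil \Bal(v)/L\rceil+p_2\lambda_2-p_1\lambda_1 .
\]
The integer $\lceil\Bal(v)/L\rceil$ has polynomially many bits. We find it by binary search, comparing powers of $\zeta$ with $\St_2(v)/\St_1(v)$. This takes polynomial time, because products of a fixed number of powers, with bases and exponents in binary, can be compared in polynomial time~\cite[Prop.~3.7]{ESY}.

\emph{Polynomial space.} The proof of Lem.~\ref{lem:escape} does not use $a',b'\in\Theta+\Lambda$, so here we take them to be multiples of $L$ just beyond $y(0)$ and the thresholds. The number of pairs $(s,\Delta)$ in $X$ is at most exponential. Simulate the play for that many turns, or until it leaves $X$. If it leaves, it is on a cycle of local states by Lem.~\ref{lem:escape}. Otherwise it is on a cycle of pairs. Traverse the cycle once and output the average weights.

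\emph{Pseudo-polynomial time.} A step changes $\Delta$ by at most $h=d(p_1+p_2)$. Call $(s,\Delta)$ \emph{critical} if $|\Delta-\tau(s')|\le h$ for some $s'$. There are at most $|S|^2(2h+1)$ critical pairs. From a critical pair, we simulate one step. From any other pair, $\Delta$ stays on the same side of every threshold until the next critical pair. Until then the local states follow a fixed map $S\to S$, whose orbit is a prefix followed by a cycle. At each position of the cycle, the successive values of $\Delta$ form an arithmetic progression. By solving polynomially many linear equations we find the next critical pair, with the length and weights of the skipped segment, or learn that there is none. In the latter case the cycle gives the payoffs. Otherwise a critical pair repeats after polynomially many such moves, and the segment between its two occurrences gives the payoffs.

\emph{Incommensurable bases.} Every element of $\Theta+\Lambda$ is the logarithm of a positive rational, so we can compute exactly with elementary sets. A \emph{certificate} consists of an elementary set $A'$ and integers $n,m$ such that $T(A')\subseteq A'$, the pair $(s(n),y(n))$ lies in $A'$, and the sum of $d_1$ along $m$ steps is positive from every point of $A'$. Certificates can be enumerated and checked. A certificate implies that the gap is bounded and $\beta_1(n)\to\infty$, so the path is not ultimately periodic by Thm.~\ref{thm:main}. Conversely, by Lem.~\ref{lem:iet}, a drifting play has certificates with $A'=A^*$ and every large $m$. We search for a certificate while simulating the play. Either the search succeeds, or the simulation detects an escape or a repeated pair, which yields the period.

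Finally, each certificate encloses $\MP_i$ between the least and the greatest average of $w_i$ along $m$ steps from $A'$. Under the separation condition, Lem.~\ref{lem:sep} shows that the search finds arbitrarily short enclosures.
\end{proof}

For the root rule with common $N$ and $z$, and shifted weights of absolute value at most $N$, we have $d=1$ and $|S|=|V|(N/q)^2$. The running time is then polynomial in $N/q$ and the input length. The bound in~\cite{AAE26} is $(N/q)^2$ times the range of the numbers $\log_z(\St_2(v)/\St_1(v))$. That range can be exponential in the input length even for fixed $N/q$. We show next that the dependence on $N/q$ cannot be made polylogarithmic unless $\mathrm{P}=\mathrm{PSPACE}$.

\subsection{Computing the payoffs is PSPACE-hard in recurrent games}

\paragraph*{Proof overview.}
With a common $N$ and $z$, the pair of energies at the root performs a walk in the plane, whose step depends only on the block difference. We first show that a wide class of such walks is generated by $\eps$-optimal strategies (Lem.~\ref{lem:real}). We then design a walk that simulates a Turing machine (Lem.~\ref{lem:walk}). It moves along an anti-diagonal through corners of the $N\times N$ grid, using the even block differences, and returns using the odd ones. Data are stored in its small offset from the corners. Missing a corner sends the walk one step back, and this implements a while loop.

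\subsubsection{From walks to games}

\begin{definition}{\bf (Block walk).}
A \emph{block walk} is given by integers $N,m\ge1$, a point $\mathbf{x}_0\in\Z^2$ with entries of absolute value at most $2N$, and vectors $R_{-2},\ldots,R_{2m}\in\Z^2$. Each $R_j$ must have nonzero entries of absolute value at most $N-1$, with a positive sum. Both entries of $R_{-2}$ and of $R_{2m}$ must be positive. Put $R_j=R_{-2}$ for $j<-2$, and $R_j=R_{2m}$ for $j>2m$. The walk is
\[
\mathbf{x}_{n+1}=\mathbf{x}_n+R_{\Delta(\mathbf{x}_n)},\qquad\text{where }\Delta(x_1,x_2)=\lfloor x_2/N\rfloor-\lfloor x_1/N\rfloor .
\]
\end{definition}

\begin{lemma}\label{lem:real}
Given a block walk, one can construct in polynomial time a recurrent game and two root-rule strategies with the following properties.
\begin{enumerate}
\item The graph depends only on $m$. All weights, and the total shifted weights of all vines, have absolute value less than $N$.
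\item The strategies have canonical choices and strengths, block size $N$, a common base, and a common target $-\eps$, where $0<\eps<1$. They are $\eps$-optimal with budgets $1/2$.
\item There is an integer $\beta$ such that the pair of energies after $n$ vines is $\mathbf{x}_n+(\beta N,\beta N)$, for all $n$.
\item Every vine has at least three vertices, and the vine played when $\Delta\le-2$ has exactly three.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\nu=2m+4$, $\eps=1/(16\nu)$, and $z=1+1/(200\nu N)$. Then $z^\nu\le1+1/(100N)$.

The tree has a spine $\sa_{-1},\ldots,\sa_{2m}$, whose first vertex is the root. The children of $\sa_j$ are $\sg_{j-1}$ and $\sa_{j+1}$, where $\sa_{2m+1}$ stands for $\sg_{2m}$. Each $\sg_j$ has two leaves $\ell_j$ and $\ell_j'$ as children. The number $\len_j$ of vertices on the vine to $\ell_j$ lies between $3$ and $\nu$, and $\len_{-2}=3$.

We write weights and potentials as vectors, with one entry for each player. Inner vertices have weight zero. Define $\Pot(\sa_{-1})=(0,0)$ and
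\begin{align*}
\Pot(\sa_{j+1})&=\Pot(\sa_j)+\eps\,(1,-z^j), & w(\ell_j)&=R_j-\eps\,\len_j\,(1,1),\\
\Pot(\sg_{j-1})&=\Pot(\sa_j)-\eps\,(1,-z^j), & w(\ell_j')&=2\Pot(\sg_j)-w(\ell_j).
\end{align*}
Let the potential of a leaf be its weight. Then~\eqref{eq:pot} holds for both players with $\val=0$. We take the canonical choices and strengths and the target $-\eps$. The vine to $\ell_j$ has total shifted weight $R_j$. Inner potentials have entries of absolute value at most $1/8$, and $\eps\,\len_j\le1/16$. The bounds in the first item follow, and all potentials and strengths are also less than $N$ in absolute value.

Let $\Delta$ be the block difference at the root. At $\sa_j$, Player~1 chooses $\sa_{j+1}$ with strength $\eps$, and Player~2 chooses $\sg_{j-1}$ with strength $\eps z^j$. So Player~1 wins iff $\Delta\ge j$. The token therefore reaches $\sg_j$, where $j$ is the integer in $[-2,2m]$ nearest to $\Delta$.

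At $\sg_j$, let $(x_1,x_2)=w(\ell_j)-\Pot(\sg_j)$. Player~$i$ has strength $|x_i|$, and chooses $\ell_j$ iff $x_i>0$. Each $x_i$ is within $3/16$ of the corresponding entry of $R_j$, so it has the same sign, and $x_1+x_2\ge5/8$. If both entries are positive, both players choose $\ell_j$. Otherwise $-2<j<2m$, so $\Delta=j$. The strength of the player who chooses $\ell_j$ then exceeds the other strength by a factor of at least $1+5/(8N)>z^{|\Delta|}$, so this player wins. In both cases the vine ends in $\ell_j$. This proves the last two items, for initial energies $\mathbf{x}_0+(\beta N,\beta N)$.

It remains to apply Lem.~\ref{lem:opt}, with $\bar s=N$ and $C=3$. We have $z^5\le1+1/(20\nu N)\le1+\eps/N$. For $\beta=2+(400\nu)^2N^3$, we have
\[
z^{E(0)/N}\ge z^{\beta-2}\ge(\beta-2)(z-1)=800\nu N^2\ge 2N/\ln z .
\]
So a budget of $1/2$ suffices.
\end{proof}

\subsubsection{From machines to walks}

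Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Let it repeat its final configuration forever. Given an input, write its configurations as words of a common polynomial length $n-2\ge1$, with the state attached to the scanned symbol. Concatenate them, with a separator before each. In the resulting sequence $x_0x_1\cdots$, the symbol $x_{k+n}$ is a fixed function $\phi$ of the triple $x_kx_{k+1}x_{k+2}$.

Identify the symbols with the digits in base $\gamma\ge2$, and put $J=\gamma^3$, $P=\gamma^{n-3}$, and $M=JP$. Read $n$ consecutive symbols as a number $Y=jP+r<M$, where $j<J$ is the leading triple and $0\le r<P$. Define
\[
g(jP+r)=\gamma r+g_j,\qquad
g_j=\begin{cases}M&\text{if $j$ contains the accepting state,}\\ \gamma P\,(j\bmod\gamma^2)+\phi(j)&\text{otherwise.}\end{cases}
\]
In the second case, $g(Y)<M$ encodes the $n$ symbols that start one position later. In all cases $0\le g_j\le M$ and $0\le g(Y)<2M$. Let $Y_0$ encode $x_0\cdots x_{n-1}$. The machine accepts iff iterating $g$ from $Y_0$ reaches a value of at least $M$.

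\begin{lemma}\label{lem:walk}
Let $m=J+1$. From the input of the machine one can construct in polynomial time a block walk with this value of $m$, such that the following holds. If the machine accepts, then eventually $\Delta\le-2$ forever. If it rejects, the walk splits into rounds of bounded length, each of at least $4m$ steps, and its position after $t$ rounds is $t\,(N,N)+O(1)$.
\end{lemma}
\begin{proof}
\emph{A program for $g$.} Put $\eta_k=(J-k)P$ for $0\le k<J$, and $\eta_J=\eta_m=1$. Run the following loops in order, on integer registers $Z$ and $Y$:
\[
\begin{array}{lll}
\text{loop }k\ \ (1\le k<J): & \text{while } Y\ge\eta_k & \text{add }(g_0-g_{J-k},\,-\eta_k)\text{ to }(Z,Y);\\[2pt]
\text{loop }J: & \text{while } Y\ge\eta_J & \text{add }(-\gamma,\,-1)\text{ to }(Z,Y);\\[2pt]
\text{loop }m: & \text{while } Z>g_0-2M & \text{add }(-1,\,-1)\text{ to }(Z,Y).
\end{array}
\]
Start from $(0,Y^*)$, where $Y^*=jP+r<M$. Among the first $J-1$ loops, only loop $J-j$ runs, and it runs once; none runs if $j=0$. This gives $(g_0-g_j,r)$. Loop $J$ gives $(g_0-g(Y^*),0)$, and loop $m$ gives
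\begin{equation}\label{eq:final}
(Z,Y)=\big(g_0-2M,\ g(Y^*)-2M\big).
\end{equation}
Throughout, $g_0-2M\le Z\le g_0$ and $|Y|\le2M$. During loop $m$ we have $Y\le0$.

\emph{Offsets.} For $0\le k\le m$, encode the registers at stage $k$ by the vector
\[
o_k(Z,Y)=(Z,\,-8MY)+h_k,\qquad h_k=\big(2M-1-g_0-4M(m-k),\ 0\big)+8M(\eta_k-1)\,(-1,1).
\]
For $k<m$, the first entry of $o_k$ is negative because $Z\le g_0$, and the second is negative iff $Y\ge\eta_k$. For $k=m$, the second entry is nonnegative because $Y\le0$, and the first is nonnegative iff $Z>g_0-2M$.

For $1\le k\le m$, let $f_k=h_k-h_{k-1}$. Its entries are even and sum to $4M$. Let $\alpha_k$ be the change of $o_k$ in one iteration of loop $k$. Its entries sum to at least $7M$. Finally, let
\[
\chi=h_0-h_m-(g_0-2M,\,16M^2)-\sum_{k=1}^m(2\alpha_k-f_k).
\]

\emph{The walk.} Put $\omega=(-N/2,N/2)$, and for $1\le k\le m$ define
\begin{gather*}
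R_{2k-2}=\omega+f_k/2,\qquad R_{2k-1}=-\omega+\alpha_k-f_k/2,\\
R_{2m}=(N/4,\,3N/4),\qquad R_{-1}=(3N/4,\,N/4)+\chi,\qquad R_{-2}=(N/2,\,N/4).
\end{gather*}
The vectors $o_k,f_k,\alpha_k,\chi$ do not depend on $N$. They have entries $O(M^2)$, with constants that depend only on the machine. Below, a position is \emph{near} a point if it differs from it by a sum of $O(m)$ such vectors, their halves, or their negatives. Take $N$ to be a large enough constant multiple of $4M^2$ that all these differences have entries below $N/8$ in absolute value. The entries of $R_{2k-2}$ sum to $2M$, and those of $R_{2k-1}$ to at least $5M$. Hence the vectors $R_j$ satisfy the conditions of a block walk.

Consider the corners $O_k=N(1-k,k)=O_{k-1}+2\omega$. For a small offset $(\xi,\upsilon)$, the value $\Delta(O_k+(\xi,\upsilon))$ is $2k$ if $\xi<0\le\upsilon$. It is $2k-1$ if $\xi$ and $\upsilon$ are both negative or both nonnegative. So for the register values that occur at stage $k\ge1$,
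\[
\Delta\big(O_k+o_k(Z,Y)\big)=\begin{cases}2k-1&\text{if the condition of loop $k$ holds,}\\ 2k&\text{otherwise.}\end{cases}
\]
Likewise, $\Delta(O_0+o_0(0,Y))$ is $0$ if $Y<M$, and is $-1$ if $M\le Y<2M$. Start the walk at $\mathbf{x}_0=O_0+o_0(0,Y_0)$.

\emph{The way out.} Suppose that the walk is at $O_{k-1}+o_{k-1}(Z,Y)$ with $\Delta=2k-2$. Near the midpoint $O_{k-1}+\omega$ we also have $\Delta=2k-2$. So $R_{2k-2}$ is applied twice, and the walk reaches $O_k+o_k(Z,Y)$. If the condition of loop $k$ holds, then $R_{2k-1}$ takes the walk back near the midpoint, and $R_{2k-2}$ returns it near $O_k$. These two steps add exactly $\alpha_k$, so they perform one iteration of the loop. When the condition fails, $\Delta=2k$ and the next stage begins. Thus, from $O_0+o_0(0,Y^*)$ with $Y^*<M$, the walk reaches $O_m+o_m(Z,Y)$, with the registers as in~\eqref{eq:final} and $\Delta=2m$.

\emph{The way back.} The step $R_{2m}$ leads near $O_m+(N/4,3N/4)$. Near $O_k+(N/4,3N/4)$ and near $O_k+(3N/4,N/4)$ we have $\Delta=2k-1$. So for $k=m,\ldots,1$, the step $R_{2k-1}$ is applied exactly twice, and leads near $O_{k-1}+(N/4,3N/4)$. In total this adds $\sum_k(2\alpha_k-f_k)$ to the offset. Now $\Delta=-1$. By~\eqref{eq:final} and the choice of $\chi$, the step $R_{-1}$ leads exactly to
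\[
(N,N)+O_0+o_0\big(0,g(Y^*)\big).
\]
This completes a round, which has at least $4m$ and at most $O(M)$ steps. Translation by $(N,N)$ preserves $\Delta$. So if $g(Y^*)<M$, the next round starts from $g(Y^*)$. This proves the claim for a rejecting machine.

\emph{Acceptance.} If $g(Y^*)\ge M$, the round ends with $\Delta=-1$. Up to a multiple of $(N,N)$, the walk moves near $N(7/4,1/4)$, where $\Delta=-1$, and then near $N(5/2,1/2)$, where $\Delta=-2$. After one step $R_{-2}$, its position satisfies $x_2-x_1\le-2N$. This inequality implies $\Delta\le-2$ and is preserved by $R_{-2}$.
\end{proof}

\begin{theorem}\label{thm:hard}
The following problem is PSPACE-complete: given a strongly-connected game, two block strategies with rational data and commensurable bases, and $r\in\Q$, decide whether $\MP_1\ge r$.

It is PSPACE-hard already on one fixed recurrent graph, for $\eps$-optimal root-rule strategies with canonical choices and strengths and a common target, base, and block size $N$. Here $N$ exceeds the absolute value of every weight and of the total shifted weight of every vine. In the same setting, it is PSPACE-hard to decide whether $\MP_1=\MP_2$, and to approximate $\MP_1$ within an additive error of $N/20$.
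\end{theorem}
\begin{proof}
Membership follows from Thm.~\ref{thm:alg}. For hardness, apply Lem.~\ref{lem:real} to the walk of Lem.~\ref{lem:walk}. The number $m\ge9$ depends only on the machine, so the graph is fixed.

If the machine accepts, the play eventually repeats a vine with three vertices and total shifted weight $R_{-2}$. Then $\MP_1=N/6-\eps$ and $\MP_2=N/12-\eps$. If it rejects, each round takes at least $12m$ turns, and both energies after $t$ rounds are $tN+O(1)$. Then $\MP_1=\MP_2\le N/(12m)-\eps\le N/108-\eps$. The threshold $r=N/12$ separates the two cases, and the two values of $\MP_1$ differ by more than $N/10$.
\end{proof}

\section{Discussion}

For block strategies, commensurable bases guarantee an ultimately periodic path on every strongly-connected graph, whereas incommensurable bases can destroy periodicity on three vertices. Periodicity does not make the payoffs easy to predict, since they are PSPACE-hard to compute on a fixed tree.

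We leave two questions open. First, we do not know whether the average rewards converge for \emph{all} rational bases. Thm.~\ref{thm:conv} leaves an exceptional null set. Minimal finite extensions of rotations can fail to be uniquely ergodic~\cite{Vee69}, so an answer may depend on Diophantine properties of logarithms. Second, our reduction takes $N$ of the order of the weights and $z$ very close to $1$. This is allowed in~\cite{AAE26} and gives $\eps$-optimal strategies, but we do not claim hardness for the particular parameters chosen in the correctness proof of~\cite{AHC19}. The complexity for recurrent games in which $N(z-1)$ is large compared with the weights remains to be determined.

\appendix
\section{Optimality of block strategies; proof of Lemma~\ref{lem:opt}}\label{app:opt}

By~\eqref{eq:pot} and $c=\val-\eps$, a move from $v$ to $v'$ changes $E$ by
\[
\eps+\Pot(v')-\tfrac12\big(\Pot(v^+)+\Pot(v^-)\big).
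\]
Write $\sigma=\St(v)$. The change is $\eps+\sigma$ if the player wins the bidding, and at least $\eps-\sigma$ otherwise.

Let $F(x)=\frac{N}{\ln z}z^{-x/N}$, so that $F'(x)=-z^{-x/N}$. We show by induction that the budget is always at least $F(E)$. This holds initially. The bid $x$ at $v$ satisfies
\[
\sigma z^{-E/N-C}\le x\le\sigma z^{-E/N+C}.
\]
Since $\sigma\le\bar s$, the hypothesis on $z$ gives
\[
F(E)-F(E+\sigma+\eps)\ \ge\ (\sigma+\eps)\,z^{-(E+\sigma+\eps)/N}\ \ge\ \sigma\,(1+\eps/\bar s)\,z^{-(E+\bar s+\eps)/N}\ \ge\ x .
\]
So the bid is within the budget, and winning preserves the invariant.

If the player loses, the budget grows by at least $x$. If $\sigma\le\eps$, then $F(E)$ does not grow. Otherwise it grows by at most
\[
F(E+\eps-\sigma)-F(E)\ \le\ (\sigma-\eps)\,z^{-(E-\bar s)/N}\ \le\ \frac{\sigma}{1+\eps/\bar s}\,z^{-(E-\bar s)/N}\ \le\ x .
\]
So losing preserves the invariant as well.

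The budget never exceeds $1$, so $F(E(n))\le1$ for all $n$. Hence $E(n)$ and $e(n)$ are bounded from below, and the payoff is at least $c=\val-\eps$. \qed

\end{document}
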